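# Privacy Attacks by Partial Coalitions: An $n/\log^3 n$ Threshold for Uniformly Random Stable Marriage

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable marriage algorithms run on confidential preference lists, for instance when residents are assigned to hospitals. Fahrenkrog-Petersen et al. showed that the hospitals can extract preferences from repeated matchings if all of them collude.

We ask how much collusion such an attack needs. The market has $n$ residents and $n$ hospitals with independent, uniformly random, complete lists. A coalition of $k$ hospitals, fixed in advance, may submit arbitrary complete lists any number of times. We prove that privacy breaks down when $k$ has order $n/\log^3 n$. Below a small constant times this size, with high probability, resident-proposing Gale-Shapley never reads more than a polylogarithmic prefix of any resident's list. The order of the remaining entries is then perfectly hidden. Above $C_\varepsilon n/\log^3 n$, with high probability, every stable matching algorithm reveals an ordered list of $n^{1-\varepsilon}$ hospitals for almost every resident. This second result is information-theoretic: the attack tries all reports.

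## 1 Introduction

A clearinghouse that assigns residents to hospitals keeps their rankings secret, but it has to announce the matching. Fahrenkrog-Petersen, Figiel, Melnyk, Milentijević and Schmid [1] observed that this is enough for an attack. If the hospitals can rerun the matching with different lists, the outcomes reveal the residents' preferences. When the hospitals propose, all preferences can be learned. When the residents propose, certain special profiles are protected, such as those with distinct first choices. The simulations in [1] nevertheless show substantial leakage on other profiles.

All of these attacks assume that *every* hospital belongs to the coalition. It is natural to ask whether a few hospitals suffice, or whether a constant fraction is needed. For uniformly random preferences, neither is the case.

**Our Contribution.** We consider balanced one-to-one markets with uniformly random complete lists. The coalition consists of $k$ hospitals, is chosen independently of the preferences, and must submit complete lists. With high probability:

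- If $k\le cn/\ln^3 n$, the resident-proposing algorithm gives every resident one of its top $(\ln n)^{O(1)}$ choices, simultaneously for all reports of the coalition (Theorem 1). No attack learns anything about the order of the remaining entries (Corollary 1).
- If $k\ge C_\varepsilon n/\ln^3 n$, some report pushes all but $o(n)$ residents beyond rank $n^{1-\varepsilon}$ in every stable matching (Theorem 2). By trying all reports, the coalition learns these residents' top $n^{1-\varepsilon}$ coalition members in order, whichever stable matching algorithm is used (Corollary 2).

Thus a vanishing fraction of the hospitals defeats every stable algorithm. Resident-proposing Gale-Shapley tolerates the largest possible coalition, up to a constant factor.

Informally, the exponent $3$ arises as follows. The coalition can directly guarantee a typical resident rank about $n/k$. By steering $e^{\Theta(\ell)}$ other agents, it can improve this guarantee to about $n/(k\ell^2)$. The size of the market limits $\ell$ to $O(\log n)$. The attack needs a hospital that every resident ranks below its guarantee, and such a hospital appears once the guaranteed ranks are of order $\log n$.

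**Example.** Let hospitals $1,2$ be dishonest and let hospital $3$ be honest. The residents' lists are
$$h_1:1\succ2\succ3,\qquad h_2:1\succ3\succ2,\qquad h_3:2\succ1\succ3.$$
The resident-proposing algorithm stops once every hospital has a proposal. If hospital $1$ rejects $h_2$, then $h_2$ goes to hospital $3$, and only the first choices of $h_1$ and $h_3$ are read. If instead $1$ keeps $h_2$ and $2$ keeps $h_1$, then $h_3$ runs through its whole list. To learn a lot, the coalition must keep some hospital free of proposals for a long time. In a large market this requires the unwitting help of honest hospitals.

## 2 Related Work

The attack model is due to [1]. So are the Brute-Force strategy and the device of ranking one resident first in order to learn its next choice. Cryptographic protocols such as Golle's [4] hide the computation, but not what the outcome implies. Gonczarowski and Thomas [5] showed that, on worst-case instances, the map from a single agent's report to the outcome can encode $\Omega(n^2)$ bits.

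In a truthful random market, Pittel [6, 7] showed that the proposers have average rank about $\ln n$ and maximum rank of order $\ln^2 n$. This advantage is fragile. It disappears when one receiver is removed [8], or when one receiver may declare proposers unacceptable [9]; see also [10]. With the same power, about $\frac12\ln n$ suitably chosen receivers can force the receiver-optimal matching [11]. Theorem 1 shows that, with complete lists, polylogarithmic ranks survive nearly linear coalitions. Manipulation with complete lists has been studied algorithmically in [12, 13, 14]. We are not aware of an earlier threshold for the coalition size in this setting.

Our proofs use several known ideas. Deferred decisions and the role of the last hospital to receive a proposal go back to Wilson [15]. Objects that can be left unassigned were characterized for house allocation in [16]. The chains in Lemma 3 follow the pointers that define rotations [3]. Our phases are modeled on the Horton–Strahler number of a tree [17]. The growth rate in Lemma 5 resembles that of Pemantle's min-plus tree [18], although we use no result about that model.

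## 3 Privacy Attacks

### 3.1 Model

**Stable marriage.** There is a set $H$ of $n$ honest residents. The $n$ hospitals are divided into a dishonest set $D$ of size $k$ and an honest set $G$. A perfect matching $M$ is *stable* if no resident and hospital prefer each other to their partners, according to the submitted lists.

**Random preferences.** After $D$ is fixed, each resident $h$ gives each hospital $d$ a score $U_{hd}$, and each $d\in G$ gives each resident $h$ a score $V_{hd}$. All scores are independent and uniform on $[0,1]$, and *smaller is better*. Honest agents submit the resulting rankings. For a matching $M$, we write $U_h=U_{hM(h)}$ and $V_d=V_{M(d)d}$.

**Centralized privacy attack.** A *report* $\Pi^D$ consists of a strict complete list for each member of $D$. An attack submits any number of reports, possibly adaptively, and observes the resulting matchings. The honest lists stay fixed. The *Brute-Force* attack submits every report.

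**Conventions.** We write $\lambda=\ln n$ and assume that $n$ is large. "W.h.p." means with probability $1-o(1)$. We use Chernoff bounds also in their adapted form [19]. Suppose that indicators $I_i$ have conditional probabilities $p_i$ given the past. Then each of the events
$$\Big\{\sum p_i\le\mu,\ \sum I_i\ge\mu+x\Big\}\quad\text{and}\quad\Big\{\sum p_i\ge\mu,\ \sum I_i\le\mu-x\Big\}$$
has probability at most $\exp(-x^2/(2\mu+x))$.

## 4 Theoretical Results

### 4.1 Gale-Shapley with Outside Options

We write GS for the Gale-Shapley algorithm in which the residents propose, one at a time. It gives every resident its best stable partner [2, 3]. If a hospital ranks $h$ first, then every stable matching gives $h$ this hospital or a better one.

Both theorems rest on the following model.

**Auxiliary market.** There are $m\le n$ proposers and $m'\le n$ receivers, and both numbers are $n-o(n/\lambda^2)$. Fix an integer $K\in[\lambda^2,n/\lambda^{10}]$ and put $R=\lfloor K\lambda^4\rfloor$. Each proposer has a uniformly random list of $R$ distinct receivers. Each *entry* of a list has a uniform score in $[0,1]$. Each receiver $r$ also has $K_r$ uniform *phantom scores*, which model outside options. The numbers $K_r\in[K,2K]$ are fixed, and all random choices are independent.

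**Runs.** In each step of a *run*, a free proposer proposes its next entry. A run may stop at any point. The *cutoff* $y_r$ is the smallest score among the phantoms and proposals at $r$ so far, and the *load* of $r$ is their number. If the cutoff is a phantom score, $r$ is *vacant*. Otherwise $r$ *holds* the corresponding proposer. Proposers that are not held are *free*.

After $s$ proposals, the *time* is $t=K+s/n$. A *schedule* selects the next proposer. It may use its own coins, the past proposals and the relative order of the scores seen at each receiver, but not the values of the scores.

**Lemma 1.** *Fix a schedule. W.h.p. every state at a time $t\le K\lambda^3$ is* regular, *meaning that:*

*(a) all loads lie in $[t/2,3t]$;*

*(b) the number of vacant receivers lies in $[nK/(4t),\,5nK/t]$;*

*(c) $\sum_r y_r^2\le 9n/t^2$ and $\max_r y_r\le\lambda^2/K$;*

*(d) for $\theta\in\{1/8,\lambda^{-4}\}$, at most $4\theta n$ cutoffs are below $\theta/t$.*

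*Moreover, fix a proposer, a time $t\le K\lambda^3$ and an integer $x$. The probability that all these states are regular and the proposer makes more than $x$ proposals by time $t$ is at most $e^{-x/(3t)}$.*

*Proof.* Each proposal goes to $r$ with conditional probability at most $1/(m'-R)=(1+o(1))/n$. A Chernoff bound with deviation $t/4$ gives the upper bound in (a). The conditional probability is at least $1/n$ unless the proposer has already proposed to $r$. Given the upper bound, this exception concerns at most $3tR=o(nt)$ steps. The lower bound follows in the same way.

We may generate the scores at $r$ from an independent uniform sequence. Its first $K_r$ terms are the phantoms, and later terms are given to proposals in order of arrival. By (a), $y_r$ lies between the minima of the first $\lfloor3t\rfloor$ and the first $\lceil t/2\rceil$ terms.

The minimum of the first $i$ terms is a phantom with probability $\min(1,K_r/i)$. It is below $z$ with probability at most $iz$, it is above $z$ with probability at most $e^{-iz}$, and its second moment is at most $2/i^2$. These minima are independent across receivers. Chernoff bounds give (b) and (d). Truncation at $\lambda^2/t$ and Hoeffding's inequality give (c). Every failure probability is $e^{-\Omega(\lambda^2)}$, so we can take a union bound over receivers and steps.

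For the last claim, put $J=\lfloor3t\rfloor$ and stop the run before any load exceeds $J$. Given the relative orders so far, a new proposal has the smallest of the first $J$ scores at its receiver with probability $1/J$. In that case its proposer never proposes again. The bound $(1-1/J)^x$ follows. ∎

The number of free proposers is the number of vacant receivers plus $m-m'$. Hence a regular state with $t=O(K\lambda^2)$ satisfies
$$\frac{nK}{5t}\le\#\{\text{free proposers}\}\le\frac{6nK}{t}.\tag{1}$$

**Reversed market.** We obtain an auxiliary market by letting honest hospitals propose and treating dishonest hospitals as outside options. Put $\rho=\lambda^6/n$, and call $h$ and $d$ *close* if $U_{hd}\le\rho$. Fix $G'\subseteq G$ of size $n-O(n/\lambda^3)$ and $D'\subseteq D$ of size $\Theta(n/\lambda^3)$. Put
$$K=\lfloor2|D'|\rho/3\rfloor=\Theta(\lambda^3).$$
W.h.p. each resident is close to between $K$ and $2K$ members of $D'$, and each member of $G'$ is close to between $\lambda^6/2$ and $2\lambda^6$ residents. We condition on these numbers.

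The proposers are $G'$ and the receivers are $H$. Hospital $d$ lists its close residents in its order of preference, with scores $U_{hd}/\rho$. Its list is padded to length $R$ with random dummy entries. The phantom scores of $h$ are the unordered values $U_{hd}/\rho$ for close $d\in D'$. This is an auxiliary market, which we call the *reversed market* of $(G',D')$.

Let $f(h)$ be the favorite of $h$ in $D'$. By symmetry, the $f(h)$ are uniform on $D'$, mutually independent, and independent of the reversed market.

### 4.2 Analysis of Proposal Orders

We first show that no proposer can get far ahead unless many others move as well. To do so, we compare with a *reference run*, which has phases $0,1,\dots,L$, where $L=\lceil4\lambda\rceil$. Phase $0$ is empty.

An entry is *$\ell$-live* if its score is at most its receiver's cutoff at the end of phase $\ell$. In phase $\ell\ge1$, a proposer is eligible if it is free, has entries left, and has proposed fewer than two $(\ell-1)$-live entries since the start of the run. The first eligible proposer in a fixed order proposes, and the phase ends when none is eligible.

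**Lemma 2.** *Let $B=10^4$. W.h.p. every phase $\ell\le L$ ends by time $t_\ell=BK(\ell+1)^2$.*

*Proof.* Suppose that all states are regular and that $\ell\ge1$ is the first phase to miss its deadline. Then phase $\ell$ runs throughout $[t_{\ell-1},t_\ell]$. Each half of this interval contains at least $nBK\ell$ proposals. During the interval, at most $6n/(B\ell^2)$ proposers are free, and the same bound holds for vacant receivers. Loads are at most $12BK\ell^2$. Given the relative orders and its receiver, a proposal is therefore accepted with probability at least $1/(13BK\ell^2)$.

Every entry held during phase $\ell$ is $(\ell-1)$-live. So a proposer that is displaced twice in this phase stays free until the phase ends.

In the first half, each proposal goes to a non-vacant receiver with probability at least $1/2$. Hence the conditional probabilities of a displacement sum to at least $n/(26\ell)$. By a Chernoff bound there are at least $n/(30\ell)$ displacements. They involve at least $n/(60\ell)$ distinct displaced proposers.

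At each step of the second half, at least $n/(100\ell)$ of these proposers are held. The next proposal goes to one of their receivers with probability at least $1/(100\ell)-R/n\ge1/(110\ell)$. Thus the conditional probabilities of a second displacement sum to at least $n/(1430\ell^2)$. By another Chernoff bound, at least $n/(1500\ell^2)$ proposers are free at time $t_\ell$. This exceeds $6n/(B\ell^2)$, a contradiction.

Both Chernoff bounds fail with probability $e^{-\Omega(n/\lambda^2)}$, which we sum over $\ell$. ∎

Put $\Delta=\lceil\lambda^7\rceil$. By (c) and a Chernoff bound, w.h.p. every list has at most $\Delta$ entries that are $0$-live.

Consider the state after phase $\ell$. We *explore* it from a set $X$ of proposers as follows. First, mark the held entries of members of $X$ and call their receivers *visited*. A *request* to a proposer reads its unproposed entries in order, continuing where the last request stopped. It returns and marks the first $\ell$-live entry, or returns nothing if the list ends.

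Each $p\in X$ starts $\Delta$ chains, and each chain begins with a request to $p$. After a request:

- If nothing is returned, the chain ends.
- If the entry's receiver is already visited, we count a *collision* and the chain ends.
- Otherwise the receiver becomes visited. If it is vacant, the chain ends. If not, the chain continues with a request to the proposer it holds.

The number of collisions is the number of marked entries minus the number of visited receivers. If every list has at most $\Delta$ entries that are $0$-live, then all $\ell$-live entries of members of $X$ get marked.

**Lemma 3.** *Let $a=170$. W.h.p., for all $\ell\le L$ and all $X$ with $|X|\le n/\lambda^a$, the exploration has at most $3|X|/2$ collisions.*

*Proof.* Condition on the run up to the end of phase $\ell$, including its scores and the phantoms. Assume that the state is regular and $t\le t_L=O(K\lambda^2)$. Each newly read entry has a uniform score and a receiver that is uniform among those not yet on its list.

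By (c), the entry is $\ell$-live and at a given receiver with probability at most $2\lambda^2/(Kn)$. By (b) and (d), at least $n/\lambda^3$ vacant receivers are not yet on the list and have cutoff at least $1/(K\lambda^7)$. So the entry is $\ell$-live and at a vacant receiver with probability at least $1/(K\lambda^{10})$. Summing over the entries read by one request gives, conditionally on the past,
$$\Pr[\text{it returns receiver }r]\le\frac{\lambda^{13}}{n}\Pr[\text{it returns a vacant receiver}].\tag{2}$$
Summing (2) over $r$ shows that every request ends its chain with probability at least $\lambda^{-13}$.

Fix $X$ with $x=|X|\ge1$, and put $N=\lceil2\Delta\lambda^{13}x\rceil$. There are $\Delta x$ chains, so more than $N$ requests occur with probability at most $e^{-\Delta x/4}$. By (2), each of the first $N$ requests is a collision with probability at most $(N+x)\lambda^{13}/n$. The probability of $i=\lceil3x/2\rceil$ collisions among them is at most
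$$\left(\frac{eN}{i}\cdot\frac{(N+x)\lambda^{13}}n\right)^i\le\left(\frac{\lambda^{54}x}{n}\right)^{3x/2}.$$
There are at most $(en/x)^x$ sets of size $x$. The total failure probability is therefore at most
$$\sum_{1\le x\le n/\lambda^a}\left[\Big(e\lambda^{81}\sqrt{x/n}\Big)^x+\big(en\,e^{-\Delta/4}\big)^x\right]=O(\lambda^{-4}).$$
A union bound over $\ell$ finishes the proof. ∎

Let $S$ consist of a prefix of every list. An entry of $S$ is *winning* if its score is smaller than those of all phantoms and all other entries of $S$ at its receiver. The other entries of $S$ are *losing*. We call $S$ a *configuration* if each proposer has at most one winning entry. Let $Q$ be the set of receivers that are vacant after phase $L$.

**Lemma 4.** *There is an absolute constant $C_0$ such that w.h.p. $|Q|\ge n/(C_0\lambda^2)$ and the following holds for all configurations $S$. Suppose that*

*(i) $S$ contains at least $C_0K\lambda^3$ entries of one list, or*

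*(ii) $S$ has a winning entry at a receiver in $Q$.*

*Then $S$ contains $0$-live entries of more than $n/\lambda^a$ proposers.*

*Proof.* The bound on $|Q|$ follows from (b) and Lemma 2. By Lemma 1, w.h.p. nobody makes more than $\lceil6t_L\lambda\rceil$ proposals in the reference run. By (d), each later entry is $L$-live with conditional probability at least $1/(24t_L)$. For a suitable $C_0$, w.h.p. every list therefore has three $L$-live entries among its first $C_0K\lambda^3$. We assume this, the bound $\Delta$ on $0$-live entries, and Lemma 3. The rest of the proof is deterministic.

Let $X_\ell$ be the set of proposers with at least two losing $\ell$-live entries in $S$. Then $X_0\supseteq\dots\supseteq X_L$. Fix $\ell\ge1$ and consider the state after phase $\ell$. Let $A$ be the set of receivers at which $S$ has a winning entry with score strictly below the cutoff. By definition,
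$$\text{every losing $\ell$-live entry is at a receiver in }A.\tag{3}$$

Let $e$ be the winning entry at some $r\in A$, and suppose that its proposer $q$ is not in $X_{\ell-1}$. The entry $e$ has not been proposed, because its score is below the cutoff. Hence all entries that $q$ has proposed precede $e$, lie in $S$, and are losing.

If $q$ were free, it would have proposed two $(\ell-1)$-live entries, since the phase has ended. This would put $q$ in $X_{\ell-1}$. So $q$ is held by a receiver $\varphi(r)$, and $\varphi(r)\in A$ by (3). Since $q\notin X_\ell$, the entry $e$ is the first $\ell$-live entry after the held one. The partial map $\varphi:A\to A$ is injective, because each proposer has at most one winning entry.

Now explore from $X_{\ell-1}$. We claim that *the winning entry at every visited $r\in A$ is marked*. There are two ways for this entry to get marked:

- If $\varphi(r)$ is undefined, the entry belongs to a member of $X_{\ell-1}$. It is then marked and $r$ is visited.
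- If $\varphi(r)$ is defined and visited, the request to the proposer held there returns the entry. Again it is marked and $r$ is visited.

Start from a visited $r\in A$. By injectivity, the sequence $r,\varphi(r),\varphi^2(r),\dots$ either returns to $r$ or reaches a receiver where $\varphi$ is undefined. In both cases this last receiver is visited. Walking back along the sequence proves the claim.

By the claim and (3), every visited receiver has a marked entry that is not a losing entry of $S$. In addition, at least $2|X_\ell|$ losing entries are marked. So there are at least $2|X_\ell|$ collisions.

Suppose that $|X_0|\le n/\lambda^a$. Lemma 3 then gives $|X_\ell|\le\frac34|X_{\ell-1}|$ for all $\ell$, and hence $X_{L-1}=X_L=\emptyset$. This excludes (i), because at least two of three $L$-live entries in one list are losing. Moreover, for $\ell=L$ the map $\varphi$ is defined on all of $A$, so it permutes $A$. Thus no receiver in $A$ is vacant. A winning entry at a vacant receiver would put that receiver in $A$, so (ii) is excluded too.

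Therefore $|X_0|>n/\lambda^a$, which proves the lemma. ∎

In the other direction, very short runs can already lower a typical cutoff from order $1/K$ to order $1/(K\lambda^2)$.

**Lemma 5.** *Let $K=\Theta(\lambda^3)$, fix $\delta\in(0,1)$, and put $\gamma=\delta/1000$. Call a run* short *if it has at most $n^\delta$ proposals and uses only the first $\lambda^6/2$ entries of each list. Let $\hat y_r$ be the smallest cutoff that $r$ reaches in any short run. Then w.h.p.*
$$\sum_r\hat y_r\le\frac{4n}{\gamma^2K\lambda^2}.$$

*Proof.* We construct one long run and show that most of its proposals depend on few others. Put $t^*=\lceil\gamma^2K\lambda^2\rceil$. A proposer *retires* after $\lfloor\lambda^6/2\rfloor$ proposals. It is *active* if it is free and not retired. Until time $t^*$, let a uniformly random active proposer propose.

Since $t^*=\Theta(\lambda^5)$, Lemma 1 and Markov's inequality show that w.h.p. all states are regular and at most $n/\lambda^3$ proposers retire. We abort the run as soon as one of these conditions fails, and set the potentials below to zero from then on. Before that, (1) gives at least $nK/(6t)$ active proposers.

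Define the *history* of a proposal $e$ recursively. It contains $e$. If the proposer has a previous proposal $e^-$, it contains the history of $e^-$. Unless a phantom beats $e^-$, it also contains the history of the earliest proposal that beats $e^-$. A history, taken in its original order, is itself a run.

Let the *cost* $w(e)$ be $1$ plus the costs of these at most two predecessors. It bounds the size of the history. For an accepted proposal $g$, let $z(g)$ be its receiver's cutoff just before $g$. The cost of an active proposer's next proposal is already determined, so we can define
$$W=\sum_{p\text{ active}}w(\text{next proposal of }p),\qquad\Phi=\sum_{g\text{ ever accepted}}w(g)z(g).$$

Condition on all scores seen so far. Let the next proposal $e$ have receiver $r$ and score $Y$.

- If a phantom beats $e$, or if $e$ is accepted by a vacant receiver, then $W$ grows by at most $1$.
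- If $e$ is rejected but no phantom beats it, then $W$ grows by at most $1+w(g)$, where $g$ is the earliest proposal that beats $e$. This $g$ was accepted, and $Y<z(g)$.
- If $e$ displaces $g$, then $W$ loses $w(e)$ and gains at most $1+w(g)+w(e)$. Again $Y<z(g)$.

Write $W',\Phi'$ for the values after the step. In all cases, $W'-W$ is at most $1$ plus the total cost of the previously accepted proposals $g$ at $r$ with $Y<z(g)$. Also, $\Phi$ grows by $w(e)y_r$ with probability $y_r$ and otherwise stays the same. Using (c), we get
$$\mathbb E[W'-W]\le1+\frac{2\Phi}n,\qquad
\mathbb E[\Phi'-\Phi]\le\frac{6tW}{nK}\cdot\frac{\sum_ry_r^2}{m'-R}\le\frac{60W}{nKt}.$$

Put $\sigma=\sqrt{Kt}$ and $\Psi=W+\sigma(\Phi+n)$. One step increases $\sigma$ by at most $1/(2n)$. Therefore
$$\mathbb E[\Psi'-\Psi]\le\frac{3(\Phi+n)}n+\frac{120W}{n\sigma}\le\frac{120}{n\sigma}\Psi.$$
Initially $\Psi\le2nK$, and the sum of $1/(n\sigma)$ over all steps is at most $2\sqrt{t^*/K}$. Hence $\mathbb E\Psi=O(Kn^{1+240\gamma})$ at every step.

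There are at most $nt^*$ proposals, and each has conditional expected cost at most $6t^*\Psi/(nK)$. Their total cost thus has expectation $O((t^*)^2n^{1+0.24\delta})$, and w.h.p. it is at most $n^{1+\delta/2}$. So at time $t^*$, at most $n^{1-\delta/2}$ receivers hold a proposal of cost above $n^\delta$.

Every other receiver has $\hat y_r\le y_r$. This is witnessed by the history of its held proposal, or by the empty run if it is vacant. By (c) and Cauchy–Schwarz, $\sum_r\hat y_r\le3n/t^*+n^{1-\delta/2}\le4n/t^*$. ∎

### 4.3 Analysis of the Centralized Algorithm

We apply Lemma 4 once to each side of the market. Put
$$c=\frac1{3C_0},\qquad b=\frac n{2\lambda^a},\qquad\eta=\lambda^{-a-4}.$$
First, a small coalition cannot prevent many honest hospitals from getting mediocre partners.

**Lemma 6.** *Let $k=\lfloor cn/\lambda^3\rfloor$. W.h.p., for every report, at least $b$ honest hospitals have $V_d>\eta$ in the outcome of GS.*

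*Proof.* Use the reversed market of $(G,D)$. Here $C_0K\lambda^3<\lambda^6/2$, and w.h.p. $|Q|\ge3k\lambda$. The favorites $f(h)$ are independent of $Q$. So w.h.p. every member of $D$ is the favorite of at least two residents in $Q$.

Fix a report with outcome $M$. GS stops when the last hospital $d^*$ receives its first proposal. Hence every resident other than $M(d^*)$ prefers its partner to $d^*$.

For honest $d\ne d^*$, put into $S$ the entries of all close residents that $d$ likes at least as much as $M(d)$. If $d^*$ is honest, put in the entries of all its close residents. Consider $(d,h)\in S$ with $h\ne M(d)$. By stability or by the choice of $d^*$, resident $h$ prefers $M(h)$ to $d$. So $M(h)$ is close to $h$ and contributes a better phantom or a better entry of $S$. Thus $(d,h)$ is losing, and $S$ is a configuration.

If $d^*$ is honest, then $S$ satisfies (i). Otherwise, choose $h\in Q$ with $f(h)=d^*$ and $h\ne M(d^*)$. Then $h$ prefers $M(h)$ to all of $D$, so $S$ satisfies (ii).

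By Lemma 4, at least $2b-1$ honest hospitals $d$ have a resident $h$ who prefers $d$ to all of $D$ and satisfies $V_{hd}\le V_d$. In the whole market, the expected number of pairs in which $h$ prefers $d$ to all of $D$ and $V_{hd}\le\eta$ is at most $n^2\eta/k=o(b)$. This count does not depend on the report, so Markov's inequality finishes the proof. ∎

Second, one resident cannot be pushed far down its list alone.

**Lemma 7.** *Let $k=O(n/\lambda^3)$, and fix an integer $K\in[\lambda^2,n/\lambda^{10}]$. W.h.p. the outcome of GS satisfies the following for every report: if some resident has $U_h>K\lambda^4/n$, then at least $b$ residents have $U_h>\eta K/n$.*

*Proof.* Form an auxiliary market with proposers $H$ and receivers $G$. Each resident lists its first $R$ honest hospitals, with scores $V_{hd}$. Give each receiver $K$ artificial phantom scores.

W.h.p. every resident has at least $K\lambda^4/2$ honest hospitals with $U_{hd}\le K\lambda^4/n$. Under the hypothesis, we can therefore stop GS when some resident first completes $\lceil C_0K\lambda^3\rceil$ proposals to honest hospitals. Let $S$ be the set of proposals made to honest hospitals so far. Rejected proposals are losing, so $S$ is a configuration, and it satisfies (i).

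By Lemma 4, more than $2b$ residents have proposed a $0$-live entry, and such an entry has $U_{hd}\le U_h$. The expected number of $0$-live entries with $U_{hd}\le\eta K/n$ is at most $\eta n=o(b)$. Markov's inequality again finishes the proof. ∎

**Observation 1.** *Fix $u,v\in(0,1]$ with $uv\ge\lambda^{2a+1}/n$. W.h.p., under no report does a stable matching have both $b$ residents with $U_h>u$ and $b$ honest hospitals with $V_d>v$.*

*Proof.* A pair between these two sets with $U_{hd}\le u$ and $V_{hd}\le v$ would be blocking. The probability that some two sets of size at least $b$ have no such pair is at most $4^ne^{-b^2uv}\le4^ne^{-n\lambda/4}=o(1)$. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds in the random market of Section 3. If $k\le cn/\ln^3n$, then w.h.p., for every report, GS matches every resident to one of its top $\ln^Cn$ choices.*

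*Proof.* A larger coalition can imitate a smaller one, so assume $k=\lfloor cn/\lambda^3\rfloor$. Take $K=\lceil\lambda^{4a+9}\rceil$ in Lemma 7, and take $u=\eta K/n$ and $v=\eta$ in Observation 1.

If some report gave some resident $U_h>K\lambda^4/n$, then Lemmas 6 and 7 would contradict Observation 1. Finally, w.h.p. every resident has at most $2K\lambda^4$ hospitals with score at most $K\lambda^4/n$. So $C=4a+14$ works. ∎

**Corollary 1.** *Suppose that the server runs GS and that the event of Theorem 1 holds. Condition on the honest hospitals' lists, on the first $\lfloor\ln^Cn\rfloor$ entries of every resident's list, and on the transcript of an arbitrary attack. Then the remaining entries of the residents' lists are in independent, uniformly random orders.*

*Proof.* The hospitals' lists and these prefixes determine whether some report makes GS read beyond a prefix. If no report does, they also determine the outcome of every report. The transcript then depends only on these data and on the attacker's coins. ∎

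### 4.4 Algorithm-Independent Leakage

We now show that the coalition size in Theorem 1 is optimal up to a constant factor.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that the following holds in the random market of Section 3. If $k\ge C_\varepsilon n/\ln^3n$, then w.h.p. there are a report and a set of $n-o(n)$ residents such that, in every stable matching, each of these residents prefers at least $n^{1-\varepsilon}$ members of $D$ to its partner.*

*Proof.* Put $\delta=\varepsilon/8$, $\gamma=\delta/1000$ and $C_\varepsilon=80/\gamma^2$. Surplus members of the coalition can submit random lists and be treated as honest. So assume that $D$ is the disjoint union of fixed sets $D_1,D_2$, each of size $k'=\lfloor40n/(\gamma^2\lambda^3)\rfloor$.

*Choosing a hospital to keep free.* Reserve $\lceil\sqrt n\rceil$ honest hospitals, and let $G'$ consist of the other honest hospitals. The reversed market of $(G',D_1)$ has $K\ge20\lambda^3/\gamma^2$. Lemma 5 gives w.h.p. $\sum_h\rho\hat y_h\le\lambda/5$.

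Given the reversed market, each reserved hospital $d$ independently satisfies
$$U_{hd}>\rho\hat y_h\quad\text{for all }h\in H\tag{4}$$
with probability $\prod_h(1-\rho\hat y_h)\ge n^{-1/4}$. So w.h.p. some reserved hospital satisfies (4). Let $d^*$ be the first one.

For each resident $h$ close to $d^*$, fix a short run that attains $\hat y_h$, by a rule depending only on the reversed market. Let $H^*$ consist of the residents that are close to $d^*$ or receive a proposal in these runs. Let $G^*$ consist of $d^*$ and the hospitals that propose in these runs. W.h.p. every reserved hospital has at most $2\lambda^6$ close residents, and then $|H^*|,|G^*|\le n^{2\delta}$.

*The report.* The favorites $f(h)\in D_1$ are independent of $H^*$. Since $n^{4\delta}=o(k')$, w.h.p. they are distinct on $H^*$. For each $h\in H^*$, let $f(h)$ rank $h$ first.

Put $\tau=n^{-3\delta}$. Let $Z$ be the set of residents with $U_{hd}\le\tau$ for some $d\in G^*$. W.h.p. every hospital has at most $2n\tau$ such residents, so $|Z|\le2n^{1-\delta}\le k'/2$.

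The probability that some $z\le k'/2$ residents are together close to fewer than $z$ members of $D_2$ is at most
$$\sum_{z\ge1}n^{2z}(1-\rho)^{zk'/2}=o(1).$$
By Hall's theorem, we can give each $h\in Z$ its own close member of $D_2$. Let this hospital rank $h$ first. Complete the report arbitrarily, and let $M$ be the outcome of GS.

*One resident is pushed far down.* Suppose that $U_h\le\tau$ for all residents. Then the partner of any $d\in G^*$ lies in $Z$ and is ranked first by a close hospital. By stability,
$$\text{every }d\in G^*\text{ is close to }M(d).\tag{5}$$

Consider one of the fixed short runs. We show by induction that, at every step, $U_h\le\rho y_h$ for all $h\in H^*$. This holds initially because $f(h)$ ranks $h$ first. Suppose that $d$ now proposes to $h$. Since $d$ is free, every earlier resident $h'$ on its list satisfies $U_{h'd}>\rho y_{h'}\ge U_{h'}$, so $h'\ne M(d)$. By (5), $M(d)$ is $h$ or a later close resident on the list. Stability gives $U_h\le U_{hd}$, which completes the induction.

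By (5), the resident $h=M(d^*)$ is close to $d^*$. Its short run shows that $U_{hd^*}=U_h\le\rho\hat y_h$. This contradicts (4). Hence some resident has $U_h>\tau$.

*Almost all residents follow.* Lemma 7 holds for all reports at once. Applied with parameter $\lfloor n^{1-4\delta}\rfloor$, it gives $b$ residents with $U_h>n^{-5\delta}$. By Observation 1, fewer than $b$ honest hospitals have $V_d>n^{6\delta-1}$.

The expected number of pairs with $V_{hd}\le n^{6\delta-1}$ and $U_{hd}\le n^{-7\delta}$ is at most $n^{1-\delta}$, so w.h.p. there are $o(n)$ of them. Only $2k'=o(n)$ residents are matched into $D$. Thus all but $o(n)$ residents have $U_h>n^{-7\delta}$.

W.h.p. every resident gives a score of at most $n^{-7\delta}$ to at least $k'n^{-7\delta}\ge n^{1-\varepsilon}$ members of $D$. This proves the statement for $M$. It extends to all stable matchings because $M$ is resident-optimal. ∎

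**Corollary 2.** *Suppose that the event of Theorem 2 holds and that the server runs any stable matching algorithm. For all but $o(n)$ residents, the Brute-Force attack determines with certainty their top $\lfloor n^{1-\varepsilon}\rfloor$ members of $D$, in order. It only needs to observe the coalition's own partners.*

*Proof.* Let $h$ be one of the residents in Theorem 2, and let $d_1\succ_h\dots\succ_hd_k$ be its ranking of $D$. Fix $i\le n^{1-\varepsilon}$. Under the report of Theorem 2, $h$ proposes to $d_i$ in GS.

Modify the report by moving $h$ to the top of the lists of $d_i,\dots,d_k$. The execution is unchanged until $h$ proposes to $d_i$, and then $h$ stays there. So $d_i$ is the best stable partner of $h$. Since $d_i$ ranks $h$ first, the two are matched in every stable matching.

Brute-Force submits this modified report. From the outcome and stability, it deduces $d_i\succ_hd_j$ for all $j>i$. These deductions for $i=1,\dots,\lfloor n^{1-\varepsilon}\rfloor$ give the claim. ∎

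## 5 Conclusion

In balanced, uniformly random markets with complete lists, a fixed coalition of order $n/\log^3n$ is necessary and sufficient to learn polynomially long rankings from resident-proposing Gale-Shapley. No stable algorithm withstands asymptotically larger coalitions.

The results are asymptotic. We did not optimize the exponent in Theorem 1, for which our proof gives $C=694$, so the theorem offers no numerical guarantee for markets of practical size. We also do not determine the leading constant of the threshold. The main open question is whether a coalition just above the threshold can find the report of Theorem 2 with polynomially many matching iterations.
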